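# A second-moment proof of the monotone oracle inequality for the blockwise Stein density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Rigollet's linear monotone oracle inequality for the blockwise Stein estimator of a density on $\mathbb R$. On each block of frequencies, a deterministic inequality bounds the excess loss by a quadratic expression in two statistics, and their second moments follow from the Plancherel identity. No empirical process bound, discretization or exponential inequality is needed. The argument applies to every bounded density, and hence to every density with an integrable characteristic function, as in the original theorem. It gives explicit constants and removes a factor $(\log n)^4$ from the remainder.

*Keywords:* adaptive density estimation; blockwise Stein rule; monotone oracle; oracle inequalities

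## 1. Introduction

Rigollet (2006) estimated a probability density by applying Stein shrinkage to the empirical characteristic function on weakly geometrically increasing (WGI) blocks. His main theorem says that, when the characteristic function is integrable, this estimator does almost as well as the best linear estimator with monotone weights. The purpose of this paper is to prove that theorem by a computation of second moments.

Let $X_1,\dots,X_n$ be independent with common density $p\in L_2(\mathbb R)$ and characteristic function $\varphi$. Put $\varphi_n(\omega)=n^{-1}\sum_{k=1}^n e^{i\omega X_k}$. A *weight* is an even, square-integrable function $\lambda:\mathbb R\to[0,1]$, which may depend on the data. It defines the estimator $\hat p_\lambda$ whose Fourier transform is $\lambda\varphi_n$. We work with the risk

$$R_n(\lambda)=\mathbb E\|\lambda\varphi_n-\varphi\|^2=2\pi\,\mathbb E\|\hat p_\lambda-p\|^2,$$

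where $\|\cdot\|$ is the norm of $L_2(\mathbb R)$. Thus $R_n$ is $2\pi$ times the mean integrated squared error. Let $\mathcal H^\Omega_{\rm mon}$ be the class of deterministic weights that are non-increasing on $[0,\infty)$ and vanish outside $[-\Omega,\Omega]$.

The Stein WGI weight $\tilde\lambda$, defined in Section 2, depends on a cut-off $\Omega_n$ and a block parameter $\nu_n$. Take $\nu_n\to\infty$ and $\Omega_n=n^\alpha(\log n)^{\alpha'}$, with $\alpha\ge1/2$ and $\alpha'\ge0$. Theorem 2.4 of Rigollet (2006) states that if $\int_{\mathbb R}|\varphi|\le G$, then for all large $n$ and all $\mu_n>C$,

$$R_n(\tilde\lambda)\le\frac1{1-C\mu_n^{-1}}\left((1+\nu_n^{-1})\inf_{\lambda\in\mathcal H^{\Omega_n}_{\rm mon}}R_n(\lambda)+\frac{D_2\nu_n}{n}\big(1+(\log n)^5\mu_n\big)\right).\tag{1.1}$$

Here $C$ is an absolute constant and $D_2$ depends only on $G$.

The difficulty lies in the analysis of a single block, where the shrinkage factor depends on the data that it multiplies. With Gaussian noise this dependence is handled by Stein's integration by parts; see Donoho and Johnstone (1995) and Cavalier and Tsybakov (2001). Tibshirani and Rosset (2019) first use the fact that the factor minimizes an estimate of the risk, and then apply Stein's formula. Our first step is the same as theirs. Fathi *et al.* (2022) develop substitutes for Stein's formula for several classes of non-Gaussian vectors.

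For densities, Rigollet (2006) starts from risk identities of Golubev (1992) and rounds the shrinkage factor to a fine grid. He then applies two results of Golubev and Levit (1996): bounds on moments of every order for linear and quadratic functionals of $\varphi_n$, and a maximal inequality. Finally, part of the error is absorbed into the left-hand side. These steps produce the parameter $\mu_n$ and four of the five logarithms in (1.1).

The closest other work is that of Efromovich (2008), who treats all square-integrable densities. He compares the empirical shrinkage factor directly with the ideal one, an idea that we also use. His rules have a positive threshold whose reciprocal enters the bounds, so those bounds do not cover the unpenalized rule in (1.1). His proofs use both moment and exponential inequalities for $U$-statistics. Dalelane (2005) obtains a monotone oracle inequality for bounded densities and a different, cross-validated estimator, using a wavelet decomposition and exponential inequalities.

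Our proof rests on one cancellation. Let $T$ be the energy of $\varphi_n$ on a block, and let $m$ be the energy of $\varphi$ on the block plus the block length divided by $n$. The excess loss is at most twice the product of two errors: the error in the shrinkage factor and a noise term. The first is at most $|T-m|/m$, and for a bounded density its mean square is $O(1/(nm))$. The second has mean square $O(m/n)$. By the Cauchy–Schwarz inequality $m$ cancels, and each block costs $O(1/n)$, whatever its length and its signal. The passage from blocks to monotone weights is standard, and we include it in full.

Section 2 states the one-block inequality and derives a stronger form of (1.1) from it. Sections 3 and 4 record the consequences for Sobolev classes and kernel estimators. The one-block inequality is proved in Section 6. Sections 2 and 6 contain the entire proof of (1.1), and use no result from the papers cited above.

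## 2. Oracle inequalities for the blockwise Stein method

### 2.1. The Δ-risk

Throughout, $p$ is bounded and $M$ is a number such that

$$2\pi\|p\|_\infty\le M.\tag{2.1}$$

If $\int_{\mathbb R}|\varphi|\le G$, Fourier inversion shows that we may take $M=G$. By the Plancherel identity, $\|\varphi\|^2=2\pi\int p^2\le M$.

For a deterministic weight $\lambda$, define

$$\Delta_n(\lambda)=\int_{\mathbb R}\Big((1-\lambda)^2|\varphi|^2+\frac{\lambda^2}{n}\Big).$$

Since $\mathbb E\varphi_n=\varphi$ and $\mathbb E|\varphi_n-\varphi|^2=(1-|\varphi|^2)/n$, we have $R_n(\lambda)=\Delta_n(\lambda)-n^{-1}\int\lambda^2|\varphi|^2$. Hence

$$R_n(\lambda)\le\Delta_n(\lambda)\le R_n(\lambda)+\frac Mn.\tag{2.2}$$

### 2.2. Stein's rule on one block and on several blocks

A *block* is a Borel set $A=-A$ with Lebesgue measure $0<|A|<\infty$. Its *Stein factor* is

$$\hat t_A=\Big(1-\frac{|A|}{n\int_A|\varphi_n|^2}\Big)_+,$$

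taken to be zero if the integral vanishes.

**Theorem 2.1.** *Assume (2.1). For every $n\ge1$ and every block $A$,*

$$\mathbb E\int_A|\hat t_A\varphi_n-\varphi|^2\le\min_{0\le t\le1}\int_A\Big((1-t)^2|\varphi|^2+\frac{t^2}{n}\Big)+\frac{12M}{n}.$$

Section 6 contains the proof.

Given $0<b_0<\dots<b_J=\Omega$, let

$$B_0=\{|\omega|<b_0\},\qquad B_j=\{b_{j-1}\le|\omega|<b_j\},\quad 1\le j\le J.$$

The *blockwise Stein weight* is $\tilde\lambda=\sum_{j=0}^J\hat t_{B_j}\mathbf 1_{B_j}$. Write $\mathcal H^*$ for the class of deterministic weights $\sum_{j=0}^Jt_j\mathbf 1_{B_j}$ with $t_j\in[0,1]$.

**Theorem 2.2.** *Assume (2.1). For every $n\ge1$,*

$$R_n(\tilde\lambda)\le\min_{\lambda\in\mathcal H^*}\Delta_n(\lambda)+\frac{12M(J+1)}{n}.$$

**Proof.** Sum Theorem 2.1 over the blocks and add $\int_{|\omega|\ge\Omega}|\varphi|^2$ to both sides. □

### 2.3. Comparison with the linear monotone oracle

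The next lemma is the usual approximation of a monotone weight by a step function; compare Cavalier and Tsybakov (2001), Tsybakov (2004) and Lemma 2.1 of Rigollet (2006).

**Lemma 2.1.** *Let $\eta>0$ and suppose that $|B_j|\le(1+\eta)|B_{j-1}|$ for $1\le j\le J$. For every $\lambda\in\mathcal H^\Omega_{\rm mon}$ there is $\bar\lambda\in\mathcal H^*$ such that*

$$\Delta_n(\bar\lambda)\le(1+\eta)\Delta_n(\lambda)+\frac{|B_0|}{n}.$$

**Proof.** Let $\bar\lambda$ equal $1$ on $B_0$ and $\lambda(b_{j-1})$ on $B_j$ for $j\ge1$. Then $\lambda\le\bar\lambda\le1$ almost everywhere, so $(1-\bar\lambda)^2\le(1-\lambda)^2$. Since $\lambda\ge\lambda(b_{j-1})$ on $B_{j-1}$, we also have

$$\int\bar\lambda^2\le|B_0|+(1+\eta)\sum_{j=1}^J\lambda(b_{j-1})^2|B_{j-1}|\le|B_0|+(1+\eta)\int\lambda^2.\qquad\square$$

Fix $\nu\ge1$ and $\Omega>0$. In the *WGI system*, the blocks have lengths $|B_j|=\nu(1+\nu^{-1})^j$, $j=0,1,\dots$, until they reach $\pm\Omega$, where the last block $B_J$ is cut off. The corresponding $\tilde\lambda$ is the *Stein WGI weight*.

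**Theorem 2.3.** *Assume (2.1). For all $n\ge1$, $\nu\ge1$ and $\Omega>0$, the Stein WGI weight satisfies*

$$R_n(\tilde\lambda)\le(1+\nu^{-1})\inf_{\lambda\in\mathcal H^\Omega_{\rm mon}}R_n(\lambda)+\frac\nu n\Big(2+14M+12M\log_2(1+2\Omega)\Big).\tag{2.3}$$

*In particular, under the hypotheses stated for it, (1.1) holds with $C=1$ and $D_2=2+14G$.*

**Proof.** The first $J$ blocks have total length $\nu^2\big((1+\nu^{-1})^J-1\big)\le2\Omega$. Since $(1+\nu^{-1})^\nu\ge2$, it follows that $J\le\nu\log_2(1+2\Omega)$.

Let $\lambda\in\mathcal H^\Omega_{\rm mon}$. Theorem 2.2, Lemma 2.1 with $\eta=\nu^{-1}$, and (2.2) give

$$R_n(\tilde\lambda)\le(1+\nu^{-1})\Big(R_n(\lambda)+\frac Mn\Big)+\frac{|B_0|+12M(J+1)}{n}.$$

Using $|B_0|\le2\nu$ and the bound on $J$, we obtain (2.3).

For (1.1), take $M=G$. For large $n$ we have $\nu_n\ge1$ and $\log_2(1+2\Omega_n)\le(\log n)^5$. For such $n$ and any $\mu_n>1$, the remainder in (2.3) is at most $D_2\nu_n(1+(\log n)^5\mu_n)/n$, and $(1-\mu_n^{-1})^{-1}>1$. □

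**Remark 2.1.** The lengths displayed in Rigollet (2006) add up to $\Omega_n$, while the blocks partition $[-\Omega_n,\Omega_n]$. One may therefore read them as the lengths of the positive halves of the blocks. This gives $|B_0|\le2\nu$ and does not increase $J$, so the proof above covers that reading too.

## 3. Application to sharp minimax adaptation

In this section and the next, $n\ge3$, $\nu=\log n$ and $\Omega=n(\log n)^2$. The remainder in (2.3) is then $O((\log n)^2/n)$, with a constant depending only on $M$. Both applications follow those of Rigollet (2006).

For $\beta>1/2$ and $Q>0$, let $\Theta(\beta,Q)$ be the class of densities with $\int|\omega|^{2\beta}|\varphi(\omega)|^2\,d\omega\le2\pi Q$. On this class, the Cauchy–Schwarz inequality gives $\int|\varphi|\le2+(4\pi Q/(2\beta-1))^{1/2}$, so (2.1) holds with a common $M$. Consider the Pinsker weight

$$\ell(\omega)=(1-\kappa|\omega|^\beta)_+,\qquad\kappa=\Big(\frac{\beta}{\pi(\beta+1)(2\beta+1)Qn}\Big)^{\beta/(2\beta+1)}.$$

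It belongs to $\mathcal H^\Omega_{\rm mon}$ for large $n$. For $p\in\Theta(\beta,Q)$,

$$\frac{\Delta_n(\ell)}{2\pi}\le Q\kappa^2+\frac{2\beta^2\kappa^{-1/\beta}}{\pi(\beta+1)(2\beta+1)n}=(2\beta+1)Q\kappa^2=C^*n^{-2\beta/(2\beta+1)},$$

where the last equality defines the Pinsker constant $C^*=C^*(\beta,Q)$. By (2.2) and (2.3),

$$\sup_{p\in\Theta(\beta,Q)}\mathbb E\|\hat p_{\tilde\lambda}-p\|^2\le C^*n^{-2\beta/(2\beta+1)}+O\Big(\frac{(\log n)^2}{n}\Big).$$

The minimax risk over $\Theta(\beta,Q)$ is known to be at least $(C^*+o(1))n^{-2\beta/(2\beta+1)}$. See Schipper (1996) for integer $\beta$, and Section 3 of Rigollet (2006) for references in the general case. The estimator is therefore sharp minimax on all these classes at once.

## 4. Application to kernel density estimation

Let $\mathcal K_0$ be the class of square-integrable kernels whose Fourier transform is even, non-increasing on $[0,\infty)$ and $[0,1]$-valued. Denote by $\hat p_{K,h}$ the kernel estimator with kernel $K$ and bandwidth $h$.

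**Corollary 4.1.** *Assume (2.1), and let $n\ge3$, $\nu=\log n$ and $\Omega=n(\log n)^2$. There is a constant $c$, depending only on $M$, such that*

$$\mathbb E\|\hat p_{\tilde\lambda}-p\|^2\le\Big(1+\frac c{\log n}\Big)\inf_{K\in\mathcal K_0,\;h>0}\mathbb E\|\hat p_{K,h}-p\|^2+\frac{c(\log n)^2}{n}.$$

**Proof.** We have $\hat p_{K,h}=\hat p_\lambda$ for a weight $\lambda$ that is non-increasing on $[0,\infty)$. Its truncation $\lambda'=\lambda\mathbf 1_{[-\Omega,\Omega]}$ lies in $\mathcal H^\Omega_{\rm mon}$, and $0\le\lambda-\lambda'\le\lambda(\Omega)$. Moreover, $2\Omega\lambda(\Omega)^2\le\|\lambda\|^2\le n\Delta_n(\lambda)$. The triangle inequality now gives

$$\Delta_n(\lambda')^{1/2}\le\Delta_n(\lambda)^{1/2}+\lambda(\Omega)\|\varphi\|\le\Big(1+\frac{\sqrt{M/2}}{\log n}\Big)\Delta_n(\lambda)^{1/2}.$$

Combine this with (2.2) and (2.3). □

## 5. Conclusion

For a bounded density, Stein's rule on any block comes within $12M/n$ of the best Δ-risk of a constant weight. This has the same form as the Gaussian inequality, but its proof needs only two second moments. Summing over WGI blocks gives Rigollet's monotone oracle inequality. The parameter $\mu_n$ disappears, and for a polynomial cut-off the remainder is of order $\nu_n(\log n)/n$ in place of $\mu_n\nu_n(\log n)^5/n$.

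## 6. Proof of Theorem 2.1

Fix a block $A$, write $\hat t=\hat t_A$, and set

$$a=\int_A|\varphi|^2,\qquad s=\frac{|A|}{n},\qquad m=a+s,\qquad T=\int_A|\varphi_n|^2.$$

The minimum in the theorem is that of $(1-t)^2a+t^2s$, and it is attained at $t_0=1-s/m$. Let $L(t)=\int_A|t\varphi_n-\varphi|^2$. We control $L(\hat t)-L(t_0)$ through the two statistics

$$D=T-m,\qquad V=\int_A(\varphi_n-\varphi)\overline\varphi.$$

The second is real because $A$ is symmetric.

**Lemma 6.1.** *For every sample, $L(\hat t)-L(t_0)\le2|D|\,|D-V|/m$.*

**Proof.** Expanding the square gives

$$L(t)=t^2T-2t(a+V)+a=\big[t^2T-2t(T-s)\big]+2t(D-V)+a.$$

The Stein factor minimizes the bracket over $[0,1]$. Therefore

$$L(\hat t)-L(t_0)\le2(\hat t-t_0)(D-V).$$

Put $T'=\max(T,s)$, so that $\hat t=1-s/T'$. Since $m\ge s$, we have $|T'-m|\le|T-m|$. Hence

$$|\hat t-t_0|=\frac s{T'}\cdot\frac{|T'-m|}{m}\le\frac{|D|}{m}.\qquad\square$$

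The second lemma is the classical variance computation for a $U$-statistic (Hoeffding 1948).

**Lemma 6.2.** *Under (2.1), $\mathbb EV^2\le Mm/n$ and $\mathbb ED^2\le4Mm/n$.*

**Proof.** Define the bounded real functions

$$H(x)=\int_Ae^{i\omega x}\,d\omega,\qquad g(x)=\mathbb EH(x-X_1)=\int_Ae^{i\omega x}\,\overline{\varphi(\omega)}\,d\omega.$$

Then $H$ is even, $\mathbb Eg(X_1)=a$, and

$$V=\frac1n\sum_{k=1}^ng(X_k)-a,\qquad D=\frac2{n^2}\sum_{k<l}H(X_k-X_l)-a.$$

By (2.1) and the Plancherel identity,

$$\mathbb Eg(X_1)^2\le\|p\|_\infty\|g\|^2\le Ma,\qquad\mathbb EH(X_k-X_l)^2\le\|p\|_\infty\|H\|^2\le Mns\quad(k\ne l),$$

where the second bound follows by conditioning on $X_l$. The first bound gives $\mathbb EV^2\le Ma/n\le Mm/n$.

In the sum defining $D$, terms with no common index are independent. There are $n(n-1)(n-2)$ ordered pairs of terms with exactly one common index, and each such pair has covariance $\operatorname{Var}g(X_1)\le Ma$. Finally, $\mathbb ED=-a/n$ and $a\le\|\varphi\|^2\le M$. Thus

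$$\mathbb ED^2\le\frac4{n^4}\Big(\frac{n(n-1)}2Mns+n(n-1)(n-2)Ma\Big)+\frac{Ma}{n^2}\le\frac{2Ms}n+\frac{4Ma}n\le\frac{4Mm}{n}.\qquad\square$$

By the two lemmas and the Cauchy–Schwarz inequality,

$$\mathbb EL(\hat t)-\mathbb EL(t_0)\le\frac2m\Big(\mathbb ED^2+\sqrt{\mathbb ED^2\,\mathbb EV^2}\Big)\le\frac2m\cdot\frac{6Mm}{n}=\frac{12M}n.$$

Since $t_0$ is deterministic, $\mathbb EL(t_0)=(1-t_0)^2a+t_0^2(s-a/n)\le(1-t_0)^2a+t_0^2s$. This proves Theorem 2.1. □

**Remark 6.1.** The main theorem (1.1) assumes $\int_{\mathbb R}|\varphi|\le G$. The intermediate Theorems 2.1–2.3 of Rigollet (2006) are printed with a bound on the integral of $|\varphi|$ over each block only, although the lemmas behind them assume the global bound. We use a global hypothesis throughout, and the local one is in fact insufficient for the one-block inequality.

To see this, take $\varphi(\omega)=(1-|\omega|/n)_+$ and $A=\{n\le|\omega|<2n\}$. Then $\varphi=0$ on $A$, the oracle risk on $A$ is zero, and $s=2$. The variables $Y_k=nX_k$ have a law that does not depend on $n$, and the Cauchy–Schwarz inequality gives

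$$T\ge2\Big(n^{-1/2}\sum_{k=1}^n\int_1^2\cos(uY_k)\,du\Big)^2.$$

The summands are centred, bounded and non-degenerate, so $\liminf_n\mathbb P(T\ge4)>0$ by the central limit theorem. On this event $L(\hat t)=(T-2)^2/T\ge1$. The risk on $A$ therefore does not tend to zero, although $\int_A|\varphi|=0$. Here $2\pi\|p\|_\infty=n$, so the example also attains the order $M/n$ of the remainder in Theorem 2.1.
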